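# Pairwise Learning via Non-Static Importance Sampling: Minimax Rates under Hidden Monotone Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise learning has quadratically many candidate gradients, and often few of them matter. We ask how much is gained by choosing pairs adaptively when nothing identifies the important ones in advance. The losses are convex and possibly nonsmooth, and examples can be inspected only by evaluating pairs. The Lipschitz constant of a pair is bounded by a monotone function $G$, with values in $[1,\Gamma]$, of hidden ranks of its two examples.

For every such $G$, we determine the dimension-free minimax excess risk with $n$ examples and $T\ge n$ expected evaluations, up to factors polylogarithmic in $\Gamma T$. On the unit ball it is $\tilde O(\sigma_G/\sqrt n+\|G\|_4/T^{3/4})$, where $\sigma_G$ is the larger $L^2$ norm of the two marginal means of $G$. The exponent $3/4$ is sharp, while static sampling is limited to $1/2$.

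For instance, suppose that a pair matters only when both examples lie in hidden groups of prevalence $\alpha$. Then normalized accuracy $\varepsilon$ costs $\tilde\Theta(\alpha^{-1}\varepsilon^{-2}+\alpha^{-2}\varepsilon^{-4/3})$ evaluations, against $\Omega(\alpha^{-2}\varepsilon^{-2})$ for every static scheme. Our sampler does not know $G$. It screens new examples against partners that produced large gradients at earlier iterates. We also show that monotonicity cannot be dropped.

## 1 Introduction

AUC maximization, ranking and metric learning minimize a loss defined on pairs of examples. Stochastic methods avoid the quadratic cost by sampling pairs, and pay for it in variance. The variance is large when a few hard pairs carry the gradient.

AlQuabeh and Abdurahimov [1] proposed combining stagewise proximal training with importance sampling, with the aim of reaching statistical accuracy in linearly many gradient evaluations. Their sampler is static, since it draws opposite-label pairs uniformly. They close by suggesting the development of a non-static one.

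It is not obvious that a non-static sampler can help. Adaptive samplers for finite sums learn the weight of a component by visiting it, but a fast pairwise method never visits most pairs. What it can reuse is an *example*: a partner that was hard for one example can test whether another is hard.

We determine what this reuse is worth when importance is monotone in hidden ranks of the two examples. Table 1 shows the simplest case. Non-static sampling removes the quadratic factor $\alpha^{-2}$ from the leading term. That factor survives in a lower-order term, with exponent exactly $4/3$.

**Table 1.** Evaluations needed for excess risk $\varepsilon$ on the unit ball. Pairs of two hard examples, each of prevalence $\alpha$, are $\alpha^{-2}$-Lipschitz. All other pairs are $1$-Lipschitz.

| Sampling | Evaluations | Reference |
|---|---|---|
| Uniform over opposite pairs | $O(\alpha^{-2}\varepsilon^{-2})$ | standard SGD bound |
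| Any static scheme | $\Omega(\alpha^{-2}\varepsilon^{-2})$ | Theorem 3 |
| Screening (this paper) | $\tilde O(\alpha^{-1}\varepsilon^{-2}+\alpha^{-2}\varepsilon^{-4/3})$ | Theorems 1, 2 |
| Any scheme | $\Omega(\alpha^{-1}\varepsilon^{-2}+\alpha^{-2}\varepsilon^{-4/3})$ | Theorem 3 |

### 1.1 Related work

Linearly many uniformly sampled pairs preserve the order $n^{-1/2}$ of the learning rate [2], and simple pairwise SGD methods are analyzed in [3]. The constants in such bounds depend on the size of individual pair losses or gradients, which can far exceed their marginal means. Non-uniform pair designs are studied in [4], and generalization under adaptive pair sampling in [5]. Hard-negative mining is a widely used heuristic [6]. We know of no earlier minimax rate for the adaptive choice of pairs under unknown importance.

For finite sums, importance sampling with known constants is analyzed in [7]. Gopal [8] adapts the probabilities of given groups. The bandit samplers of [9, 10] keep one statistic per component, and the regret bound of [9] assumes at least as many steps as components. Here the groups are hidden and the population of pairs may be infinite.

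We borrow several tools:

- Following up a successful observation is the idea of adaptive cluster sampling [11].
- Estimating an inverse probability by a waiting time is geometric resampling [12].
- The step sizes are those of AdaGrad [13].
- The stagewise reduction adapts the localization and aggregation scheme of [14].
- Degree bucketing and hidden dense blocks are familiar from sublinear graph algorithms [15]. Adaptivity gaps for testing dense graphs appear in [16].

### 1.2 Contributions

Under convexity and hidden monotone importance:

- We give an unbiased non-static pair sampler and bound its cumulative variance along any trajectory (Proposition 1). The sampler and its potential argument are the main new ingredients.
- We obtain excess risk bounds for streaming data (Theorem 1) and for a limited training set (Theorem 2).
- We match these bounds up to logarithms for every $G$, and prove a stronger lower bound for all static schemes (Theorem 3).

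Section 2 defines the problem, Section 3 gives the algorithms and results, and Section 4 treats rare hard examples. Proofs are in the appendix.

## 2 Problem Definition

Let $z\sim\mathcal D_+$ and $z'\sim\mathcal D_-$ be independent. We minimize

$$R(w)=L(w)+\Omega(w),\qquad L(w)=\mathbb E\,\ell(w;z,z'),\qquad w\in\mathcal W,$$

and write $R^*$ for the minimum. In AUC maximization, $\mathcal D_\pm$ are the two classes. The upper bounds also cover one-sample problems, by taking $\mathcal D_+=\mathcal D_-$.

An algorithm draws independent examples and receives them as opaque identifiers. In one **evaluation** it chooses $w\in\mathcal W$ and a pair of identifiers. It receives $\ell(w;z,z')$ and a subgradient $g(w;z,z')$, given by a fixed measurable selection.

An algorithm has **budget** $(n,T)$ if, on every admissible problem, it evaluates in expectation at most $n$ distinct examples from each distribution and makes in expectation at most $T$ evaluations. We may assume that $1\le n\le T$ are integers. An algorithm is **static** if its sequence of pairs of identifiers is chosen in advance, possibly at random. Its query points $w$ may still be adaptive.

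### 2.1 Assumptions and Notations

A problem is admissible for $G$ if it satisfies the following two assumptions.

**Assumption 1 (Convexity).** The set $\mathcal W\subset\mathbb R^d$ is compact and convex, and lies in a known ball of radius $D$. The known regularizer $\Omega$ is finite, convex and lower semicontinuous on $\mathcal W$. The loss is convex in $w\in\mathbb R^d$ and integrable for each $w$.

**Assumption 2 (Hidden monotone importance).** The function $G:(0,1]^2\to[1,\Gamma]$ is nonincreasing in each argument. There are unknown ranks $u(z)$ and $u'(z')$, each uniform on $(0,1]$, such that $\ell(\cdot;z,z')$ is $G(u(z),u'(z'))$-Lipschitz.

Any Lipschitz bound in $[1,\Gamma]$ that increases with a hidden hardness score of each example has this form, after breaking ties at random. Sums, products, minima and maxima of such scores are examples.

Let $\Lambda=\log_2(2\Gamma T)$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $\Lambda$. Define

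$$\psi_{n,T}(\alpha,\beta)=\alpha\beta\,\min\Big\{1,\ \frac1{\sqrt{n\min(\alpha,\beta)}}+\frac1{(T\alpha\beta)^{3/4}}\Big\},\tag{1}$$

$$\Psi(n,T)=\sup_{\alpha,\beta\in(0,1]}G(\alpha,\beta)\,\psi_{n,T}(\alpha,\beta).\tag{2}$$

Define $\Psi_{\rm st}(n,T)$ in the same way, with $1/2$ in place of $3/4$. Taking $\alpha=\beta=1$ shows that $\Psi(n,T)\ge n^{-1/2}$.

## 3 Methodology

We run one sampler for each **level** $v\in\{2,4,\dots,2^{\lceil\log_2\Gamma\rceil}\}$ and each **scale** $M\in\{1,2,4,\dots,M_*\}$. Here $M_*$ is the least power of two that is at least $\sqrt T$. At level $v$, a pair is a **hit at $w$** if

$$v/2<\|g(w;z,z')\|\le v.$$

Each sampler keeps an initially empty list of weighted **probes** $(w,z')$. Let $U$ be $192M^3$ plus the total weight of the list.

To **screen** an example $z$, toss a fair coin:

- On heads, accept with probability $1/M$.
- On tails, select a probe $(w,z')$ with probability equal to its weight divided by $U$, and accept if $(z,z')$ is a hit at $w$. Reject if no probe is selected.

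Screening costs at most one evaluation. It accepts with probability

$$\rho(z)=\frac12\Big(\frac1M+\frac{X(z)}U\Big),\tag{3}$$

where $X(z)$ is the total weight of the probes that $z$ hits.

> **Algorithm 1: one call of sampler $(v,M)$ at $w_t$**
>
> 1. Draw $z\sim\mathcal D_+$ and screen it. If it is rejected, return $0$.
> 2. Screen $z$ again, independently, until it is accepted. Let $K\ge1$ be the number of these repetitions.
> 3. Draw $M$ partners from $\mathcal D_-$ and evaluate each with $z$ at $w_t$.
> 4. Test each hit $(z,z')$ independently. In each round, draw fresh $y\sim\mathcal D_+$ and $y'\sim\mathcal D_-$, and evaluate $(z,y')$ and $(y,z')$ at $w_t$. Let $\tau$ be the first round with a hit. **Keep** $z'$ if $M\le\tau<2M$, or if $M=M_*$ and $\tau\ge M$. At most $2M$ rounds are needed to decide.
> 5. Store $(w_t,z')$ with weight $K^2$ for every kept $z'$, and return
> $$h_t^{v,M}=\frac KM\sum_{z'\text{ kept}}g(w_t;z,z').$$

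> **Algorithm 2: proximal SGD with screening**
>
> Start at $w_1\in\arg\min_{\mathcal W}\Omega$. For $t=1,\dots,T$:
>
> 1. Evaluate a fresh pair at $w_t$. Let $h_t^0$ be its subgradient if the norm is at most $1$, and $0$ otherwise.
> 2. Set $h_t=h^0_t+\sum_{v,M}h_t^{v,M}$ and $V_t=\sum_{s\le t}\|h_s\|^2$.
> 3. If $V_t=0$, set $w_{t+1}=w_t$. Otherwise set
> $$w_{t+1}=\arg\min_{w\in\mathcal W}\Big\{\langle h_t,w\rangle+\Omega(w)+\frac{\sqrt{V_t}}{4D}\|w-w_t\|^2\Big\}.$$
>
> Return $\bar w=T^{-1}\sum_{t\le T}w_t$.

### 3.1 Variance of the sampler

Fix a level and a point $w$. The **degree** of an example is the probability that it forms a hit with a fresh partner. Step 4 of Algorithm 1 assigns each hit to a scale near the inverse of its larger degree.

**Definition 1.** A *cover* of level $v$ consists of sets $E_i\subset A_i\times B_i$ and numbers $\kappa_i$, for $i=1,\dots,m$, with the following properties. At every $w$, each hit lies in some $E_i$, and both examples of a hit in $E_i$ have degree at most $\kappa_i$. We write

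$$\alpha_i=\mathcal D_+(A_i),\quad \beta_i=\mathcal D_-(B_i),\quad p=\max_i\alpha_i\beta_i,\quad \sigma^2=\max_i\alpha_i\beta_i\kappa_i .$$

**Proposition 1.** Let each $w_t$ be determined by the history before step $t$, and let $\mathbb E_t$ denote expectation given that history.

1. The estimate is unbiased: $\mathbb E_th_t=\mathbb E_{z,z'}\,g(w_t;z,z')$.
2. Each sampler makes $O(\Lambda T)$ evaluations in expectation.
3. For any cover of level $v$ and every scale $M$, we have $\mathbb E_t\|h_t^{v,M}\|\le vmp$ and
$$\mathbb E\sum_{t\le T}\|h_t^{v,M}\|^2\le Cv^2m^2\Lambda\big(T\sigma^2+\sqrt{Tp}\big).$$

Proof in Appendix A.

**Remark 1.** For uniform sampling, the last bracket would be of order $Tp$. The improvement comes from feedback. The sampler stores weight in proportion to the variance it suffers. Partners lie in a small set $B_i$, so a large variance forces the new probes to recognize many poorly screened examples in $A_i$. But the logarithm of an example's weight can grow by only $O(\Lambda)$ in expectation.

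Monotonicity supplies a good cover, which the algorithm never needs to compute.

**Lemma 1.** Under Assumption 2, every level $v$ has a cover by $m=O(\Lambda)$ sets that partition $\{G(u,u')>v/2\}$ and satisfy

$$\kappa_i\le\max(\alpha_i,\beta_i),\qquad v\,\psi_{n,T}(\alpha_i,\beta_i)\le4\Psi(n,T)\quad\text{for all }n\le T.$$

Proof in Appendix B.

### 3.2 Convergence Analysis

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 2 uses $O(\Lambda^3T)$ examples and evaluations in expectation, and

$$\mathbb E\,R(\bar w)-R^*\le C\Lambda^{7/2}D\,\Psi(T,T).$$

The only information it needs about $G$ is the range $[1,\Gamma]$.

Proof in Appendix C.

### 3.3 Stagewise training on a limited sample

When examples are scarcer than evaluations, we run Algorithm 2 on empirical distributions over shrinking domains. This version takes a target accuracy $\eta$ as input.

> **Algorithm 3: stagewise training**
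>
> Let $c_1$ be the center of the ball in Assumption 1. Write $D_s=2^{1-s}D$ and $\mathcal W_s=\mathcal W\cap B(c_s,D_s)$. For $s=1,\dots,S=\lceil\Lambda\rceil$:
>
> 1. Draw $J=\lceil16\Lambda\rceil$ fresh blocks, each with $n$ examples from each distribution.
> 2. On each block, run Algorithm 2 for $T$ steps, sampling from the block with replacement. Use domain $\mathcal W_s$, radius $D_s$ and regularizer $\Omega(w)+\frac{\eta}{2D_s}\|w-c_s\|^2$.
> 3. Let $c_{s+1}$ be an output that has more than half of the outputs within distance $D_s/3$. If none exists, take any output.
>
> Return a minimizer $\hat w$ of $\Omega$ on $\mathcal W_{S+1}$. If $\Omega(\hat w)>\min_{\mathcal W}\Omega+2\Gamma D$, return a minimizer of $\Omega$ on $\mathcal W$ instead.

**Theorem 2.** There is a universal constant $C_1$ with the following property. Suppose Assumptions 1 and 2 hold, $n\le T$, and $\eta\ge C_1\Lambda^{7/2}\Psi(n,T)$. Then Algorithm 3 uses $O(\Lambda^2n)$ examples and $O(\Lambda^5T)$ expected evaluations, and its expected excess risk is at most $4\eta D$.

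Proof in Appendix D.

### 3.4 Computational Complexity

**Theorem 3.** Fix $G$ as in Assumption 2 and $n\le T$. Let $\mathcal W$ be the centered ball of radius $D$ in dimension $d\ge4T$, and let $\Omega=0$. Every algorithm with budget $(n,T)$, even one that knows $G$, has expected excess risk at least

$$c\,D\,\Psi(n,T)$$

on some admissible problem with linear losses. For static algorithms the bound is $c\,D\,\Psi_{\rm st}(n,T)$.

Proof in Appendix E.

Multiplying both budgets by $\gamma\ge1$ decreases $\Psi$ by a factor of at most $\gamma$. Theorems 2 and 3 therefore show that **the dimension-free minimax excess risk is $\tilde\Theta(D\,\Psi(n,T))$ for every monotone $G$.**

**Remark 2.** Let $\sigma_G$ be the larger of the $L^2$ norms of $\int G(\cdot,y)\,dy$ and $\int G(x,\cdot)\,dx$. Monotonicity gives

$$G(\alpha,\beta)\sqrt{\alpha\beta\max(\alpha,\beta)}\le\sigma_G,\qquad G(\alpha,\beta)(\alpha\beta)^{1/4}\le\|G\|_4.$$

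Hence

$$\Psi(n,T)\le\frac{\sigma_G}{\sqrt n}+\frac{\|G\|_4}{T^{3/4}}.$$

The usual bound for uniform SGD on fresh pairs has $\|G\|_2/\sqrt T$ in place of the right side. For $G(x,y)=a(x)a(y)$, the coefficient of the square-root term falls from $\|a\|_2^2$ to $\|a\|_1\|a\|_2$.

Without monotonicity, this bound on the excess risk can fail.

**Proposition 2.** Split $(0,1]$ into $k\ge2$ equal intervals. Let $G(x,y)=k$ when $x$ and $y$ lie in the same interval, and $G(x,y)=1$ otherwise. For this $G$, with $\mathcal W$ and $\Omega$ as in Theorem 3, every algorithm with $T\ge k^2$ expected evaluations has worst-case expected excess risk at least $\frac D9\sqrt{k/T}$.

Proof in Appendix E.

Here $\sigma_G\le2$ and $\|G\|_4\le k$. At $n=T=k^4$, the lower bound exceeds the rate in Remark 2 by a factor of order $\sqrt k$.

## 4 Application to Rare Hard Examples

Suppose that a fraction $\alpha$ of each class is hard, and that large gradients occur only between two hard examples. Take $G=\alpha^{-2}$ on $(0,\alpha]^2$ and $G=1$ elsewhere, so that $L$ is $2$-Lipschitz. Since $\psi_{n,T}$ is nondecreasing in both arguments,

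$$\Psi(n,T)=\min\big\{1,\ (n\alpha)^{-1/2}+(T\alpha^2)^{-3/4}\big\}.$$

Theorems 2 and 3 give the following.

**Corollary 1.** For this $G$ and $\varepsilon$ below a universal constant, reaching excess risk $\varepsilon D$ in arbitrary dimension takes

$$\tilde\Theta(\alpha^{-1}\varepsilon^{-2})\ \text{examples}\qquad\text{and}\qquad\tilde\Theta(\alpha^{-1}\varepsilon^{-2}+\alpha^{-2}\varepsilon^{-4/3})\ \text{evaluations}.$$

Both are attained simultaneously. Static algorithms need $\Omega(\alpha^{-2}\varepsilon^{-2})$ evaluations.

When $n\alpha$ exceeds a large constant, the statistical accuracy of $n$ examples is thus $D(n\alpha)^{-1/2}$, up to logarithms. Reaching it takes $\tilde\Theta(n+n^{2/3}\alpha^{-4/3})$ evaluations, compared with $\Omega(n/\alpha)$ for static sampling. Up to logarithms, the linear complexity sought in [1] is attainable in this model exactly when $\alpha\gtrsim n^{-1/4}$.

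## 5 Conclusions

Under hidden monotone importance, non-static sampling changes the computational exponent in (1) from $1/2$ to $3/4$, and no algorithm can do better.

The lower bounds concern general pair losses accessed through evaluations. They do not restrict methods that can read importance from features or individual scores. Our sampler stores past iterates, and its logarithmic factors are not optimized. Reducing its memory, and finding the corresponding rate for triplet losses, are natural next questions.

## Appendix

### A. Proof of Proposition 1

Fix $(v,M)$ and condition on the history before step $t$. Let $H(z,z')$ indicate a hit at $w_t$. Let $\pi(z,z')$ be $H(z,z')$ times the probability of being kept.

A round of the test succeeds with probability $q=1-(1-\deg z)(1-\deg z')$. This lies between the larger degree and the sum of the degrees. Therefore

$$\pi\le H(1-q)^{M-1},\qquad \pi\le HM(\deg z+\deg z')\quad\text{if }M<M_*.\tag{4}$$

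The ranges of $\tau$ for the different scales partition $\{1,2,\dots,\infty\}$, so the functions $\pi$ sum over scales to $H$.

Given $z$ and its acceptance, the number $Y$ of kept partners is binomial and independent of $K$. By (4), its mean satisfies

$$M\,\mathbb E_{z'}\pi\le M\deg z\,(1-\deg z)^{M-1}\le1.\tag{5}$$

A binomial variable with mean at most $1$ has second moment at most twice its mean. The variable $K$ is geometric with parameter $\rho=\rho(z)\ge1/(2M)$, so

$$\mathbb EK=\rho^{-1},\qquad \rho^{-2}\le\mathbb EK^2\le2\rho^{-2},\qquad \mathbb EK^4\le24\rho^{-4}\le96M^2\,\mathbb EK^2.\tag{6}$$

**Unbiasedness and first moment.** The acceptance probability cancels $\mathbb EK$, so $\mathbb E_th_t^{v,M}=\mathbb E_{z,z'}[\pi g]$. Summing over scales and levels and adding $h_t^0$ proves part 1. In the same way, $\mathbb E_t\|h_t^{v,M}\|\le v\,\mathbb E_{z,z'}\pi\le vmp$.

**Cost.** Steps 1 and 2 together cost at most $2$ evaluations in expectation. An accepted $z$ costs $M$ evaluations in step 3 and produces $M\deg z$ hits in expectation. Each hit costs at most $2/\deg z$ expected evaluations in step 4. A call therefore costs at most $2+3M\,\mathbb E_z\rho(z)$.

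Let $\bar d$ be the largest degree of any probe stored during the run, measured at that probe's own iterate. Put $\bar d=0$ if there are no probes. By (3), $M\,\mathbb E_z\rho\le(1+M\bar d)/2$.

By (4), a hit with $M\deg z'>1+\ln(TM^2)$ is kept with probability at most $e^{1-M\deg z'}\le1/(TM^2)$. At most $TM$ hits are tested. So with probability at least $1-1/M$, no such probe is ever stored. Since $\bar d\le1$, we get $\mathbb E[M\bar d]\le2+\ln(TM^2)$. This proves part 2.

It remains to bound the second moment. Write $U_t,X_t,\rho_t$ for the state before step $t$, so that $U_1=192M^3$. Put

$$\Delta_t=\mathbb E_t[U_{t+1}-U_t],\qquad \bar U=\mathbb E\sum_{t\le T}\Delta_t .$$

**Step 1: the stored weight controls the variance.** On acceptance, $U$ increases by $K^2Y$, and $\|h_t^{v,M}\|\le vKY/M$. By (5),

$$\mathbb E\sum_t\|h_t^{v,M}\|^2\le\frac{2v^2}{M^2}\,\bar U.\tag{7}$$

Define the intensity of new weight at $z'$ by

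$$r(z')=M\,\mathbb E_z\big[\rho_t(z)\,\mathbb E[K^2\mid z]\,\pi(z,z')\big].$$

Then, for every example $y$,

$$\Delta_t=\mathbb E_{z'}r(z'),\qquad \mathbb E_t[X_{t+1}(y)-X_t(y)]=\mathbb E_{z'}[r(z')H(y,z')].\tag{8}$$

Equations (5) and (6) also give the crude bound $\Delta_t\le4M$.

**Step 2: a logarithmic potential.** Fix $y$ and set

$$Z_t(y)=\frac{U_t}M+X_t(y)=2U_t\rho_t(y),\qquad x_t(y)=\frac{X_{t+1}(y)-X_t(y)}{Z_t(y)}.$$

On acceptance, the increment of $X(y)$ is $K^2$ times the number of kept partners that form a hit with $y$. Given $z$, this number is binomial with mean at most $1$ and is independent of $K$. By (6), the second moment of the increment is at most $192M^2$ times its mean.

Since $Z_t\ge192M^2$, it follows that $\mathbb E_tx_t^2\le\mathbb E_tx_t$. The inequality $\ln(1+x)\ge x-x^2/2$ then gives $\mathbb E_t\ln(1+x_t)\ge\frac12\mathbb E_tx_t$.

On every path, $Z_{t+1}\ge Z_t(1+x_t)$ and $Z_{T+1}/Z_1\le2MU_{T+1}/U_1$. Jensen's inequality and $\Delta_t\le4M$ now yield

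$$\mathbb E\sum_t\mathbb E_tx_t(y)\le2\ln\big(2M(1+T)\big)\le C\Lambda.\tag{9}$$

**Step 3: a large variance raises the potential.** Define $r_i$ like $r$, with $\pi\mathbf 1_{E_i}$ in place of $\pi$. Then $r_i\le r\le\sum_ir_i$, and $r_i$ vanishes outside $B_i$.

Let $\delta_i=\min\{1,2M\kappa_i\}$ if $M<M_*$, and $\delta_i=1$ if $M=M_*$. By (4) and (6),

$$r_i(z')\le2M\delta_i\,\mathbb E_y\Big[\mathbf 1_{A_i}(y)\frac{H(y,z')}{\rho_t(y)}\Big],\qquad y\sim\mathcal D_+.$$

Apply Cauchy–Schwarz on $B_i$, then this bound, then (8):

$$\begin{aligned}(\mathbb E_{z'}r_i)^2&\le\beta_i\,\mathbb E_{z'}[r\,r_i]\\&\le2M\delta_i\beta_i\,\mathbb E_y\Big[\mathbf 1_{A_i}(y)\frac{\mathbb E_{z'}[r(z')H(y,z')]}{\rho_t(y)}\Big]\\&=4M\delta_i\beta_i\,U_t\,\mathbb E_y\big[\mathbf 1_{A_i}(y)\,\mathbb E_tx_t(y)\big].\end{aligned}$$

We have $\Delta_t^2\le m\sum_i(\mathbb E_{z'}r_i)^2$. Dividing by $U_t$, summing over $t$ and using (9) gives

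$$\Phi:=\mathbb E\sum_t\frac{\Delta_t^2}{U_t}\le Cm^2\Lambda M\max_i\delta_i\alpha_i\beta_i\le Cm^2\Lambda\min\Big\{Mp,\ M^2\Big(\sigma^2+\frac p{\sqrt T}\Big)\Big\}.\tag{10}$$

For $M=M_*$, the last inequality uses $M_*\ge\sqrt T$.

**Step 4: conclusion.** By Cauchy–Schwarz,

$$\bar U^2\le\Phi\,\mathbb E\sum_tU_t\le\Phi T(U_1+\bar U).$$

Hence $\bar U\le\Phi T+\sqrt{\Phi TU_1}$. Use the second bound in (10) for the first term, and the first bound for the square root. Since $U_1=192M^3$,

$$\frac{\bar U}{M^2}\le Cm^2\Lambda\big(T\sigma^2+p\sqrt T\big)+Cm\sqrt{\Lambda Tp}.$$

Finally, $p\sqrt T\le\sqrt{Tp}$, and (7) proves part 3. ∎

### B. Proof of Lemma 1

We work in rank coordinates. Every hit lies in $\mathcal S=\{G>v/2\}$. Let $a(x)$ and $b(y)$ be the lengths of the row of $\mathcal S$ at $x$ and of its column at $y$. They bound the corresponding degrees at every $w$. Rows and columns are initial intervals, so $(x,y)\in\mathcal S$ implies $y\le a(x)$ and $x\le b(y)$.

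Let $I=\lceil2\log_2\Gamma\rceil$. For each $\beta\in\{1,\frac12,\dots,2^{1-I}\}$, form the piece

$$\{(x,y)\in\mathcal S:\ b(y)\le a(x),\ \ \beta/2<a(x)\le\beta\},$$

and discard it if it is empty. It has degree bound $\kappa=\beta$. It lies in $A\times(0,\beta]$, where $A=\{x:a(x)>\beta/2\}$ is an initial interval of some length $\alpha$.

Every $x\in A$ has $G(x,\beta/2)>v/2$. Letting $x\uparrow\alpha$ in (2) gives

$$\Psi(n,T)\ge\frac v2\,\psi_{n,T}(\alpha,\beta/2)\ge\frac v4\,\psi_{n,T}(\alpha,\beta).$$

Treat the points with $b(y)>a(x)$ symmetrically.

The remaining points have $a(x),b(y)\le2^{-I}$. They lie in a square of side $2^{-I}\le\Gamma^{-2}$, and this side is also a degree bound. For this square,

$$\psi_{n,T}\le\Gamma^{-3}n^{-1/2}+\Gamma^{-1}T^{-3/4}\le\frac2{\Gamma\sqrt n}.$$

Since $v\le2\Gamma$, we get $v\psi_{n,T}\le4/\sqrt n\le4\Psi(n,T)$. There are at most $2I+1$ pieces. ∎

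### C. Proof of Theorem 1

There are $O(\Lambda^2)$ samplers, so Proposition 1 bounds the number of evaluations. Apart from one example per call, every example drawn is evaluated, which bounds the number of examples.

Let $w^*$ minimize $R$, and put $b_t=\sqrt{V_t}/(2D)$. Optimality of the proximal step gives

$$\langle h_t,w_t-w^*\rangle+\Omega(w_{t+1})-\Omega(w^*)\le\frac{b_t}2\big(\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2\big)+\frac{\|h_t\|^2}{2b_t}.$$

If $V_t=0$, the left side is nonpositive and we read the right side as $0$.

The sequence $b_t$ is nondecreasing, distances are at most $2D$, and $\sum_t\|h_t\|^2/\sqrt{V_t}\le2\sqrt{V_T}$. So the right sides sum to at most $3D\sqrt{V_T}$. Using $\Omega(w_1)\le\Omega(w_{T+1})$, unbiasedness, convexity and Minkowski's inequality,

$$\mathbb ER(\bar w)-R^*\le\frac{3D}T\,\mathbb E\sqrt{V_T}\le\frac{3D}T\Big(\sqrt T+\sum_{v,M}\mathbb E\Big(\sum_t\|h_t^{v,M}\|^2\Big)^{1/2}\Big).$$

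Take the cover from Lemma 1. Each summand can be bounded by the sum of first moments, or by the square root of the sum of second moments. By Proposition 1, it is therefore at most

$$C\Lambda^{3/2}\,T\,v\min\big\{p,\ \sigma T^{-1/2}+p^{1/4}T^{-3/4}\big\}.$$

It suffices to show that this minimum is at most $2\max_i\psi_{T,T}(\alpha_i,\beta_i)$.

If $Tp\le1$, the piece attaining $p$ has $\psi_{T,T}=p$, and we are done.

If $Tp>1$, that piece has $\psi_{T,T}\ge p^{1/4}T^{-3/4}>1/T$. The piece attaining $\sigma$ satisfies

$$\frac\sigma{\sqrt T}\le\frac{\alpha_i\beta_i}{\sqrt{T\min(\alpha_i,\beta_i)}}.$$

The right side is at most $\psi_{T,T}(\alpha_i,\beta_i)$ when $T\min(\alpha_i,\beta_i)\ge1$, and at most $1/T$ otherwise. This proves the claim.

Lemma 1 now bounds each summand by $C\Lambda^{3/2}T\,\Psi(T,T)$. Summing over the $O(\Lambda^2)$ samplers and using $\Psi(T,T)\ge T^{-1/2}$ finishes the proof. ∎

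### D. Proof of Theorem 2

The budgets follow because there are $O(\Lambda^2)$ runs of Algorithm 2, whose cost bound holds for all distributions.

Condition on the history before stage $s$. Let $w_s^*$ minimize $R+\frac\eta{2D_s}\|\cdot-c_s\|^2$ on $\mathcal W_s$. For one block, let $\tilde w$ minimize the same objective with $L$ replaced by the average over the block's $n^2$ pairs. Both objectives are $\eta/D_s$-strongly convex.

**Statistical error.** For finite convex integrands, every subgradient of the expectation is the expectation of a measurable subgradient selection [17]. Choose a selection $f(z,z')\in\partial\ell(w_s^*;z,z')$ whose mean satisfies the optimality condition at $w_s^*$.

Let $\xi$ be the block average of $f$ minus its mean. Then $\xi$ is a subgradient of the constrained empirical objective at $w_s^*$, so

$$\|\tilde w-w_s^*\|\le D_s\|\xi\|/\eta.$$

Since $\|f\|\le G$, we can split $f$ by the level of its norm and by the pieces of Lemma 1. The part with $\|f\|\le1$ is assigned $v=\alpha=\beta=1$.

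Consider a part bounded by $v$ and supported on a rectangle with sides $\alpha,\beta$. Its contribution to $\xi$ has expected norm at most $2v\alpha\beta$. Only pairs sharing an example are correlated, so its second moment is at most

$$v^2\Big(\frac{\alpha\beta^2}n+\frac{\alpha^2\beta}n+\frac{\alpha\beta}{n^2}\Big).$$

Use the first bound if $n\min(\alpha,\beta)<1$, and the second otherwise. In both cases the expected norm is at most $2v\psi_{n,T}(\alpha,\beta)$. Thus $\mathbb E\|\xi\|\le C\Lambda^2\Psi(n,T)$. For large $C_1$, Markov's inequality gives $\|\tilde w-w_s^*\|\le D_s/12$ with probability at least $15/16$.

**Optimization error.** The empirical distribution function $\hat F$ of independent uniform variables satisfies $\Pr(\sup_x\hat F(x)/x>\gamma)\le1/\gamma$ for $\gamma\ge1$ [18]. So with probability at least $15/16$, on both sides of the block the $i$-th smallest rank is at least $i/(32n)$ for every $i$.

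Give each draw of the $i$-th smallest example a new rank, uniform on $((i-1)/n,i/n]$. On the event above, the empirical problem satisfies Assumption 2 with the function $G(x/32,y/32)$. By (1), the value of $\Psi(T,T)$ for this function is at most $32^2\,\Psi(n,T)$.

Theorem 1 bounds the expected empirical gap by $C\Lambda^{7/2}D_s\Psi(n,T)$. For large $C_1$, Markov's inequality and strong convexity place the output within $D_s/12$ of $\tilde w$, with conditional probability at least $15/16$.

**Combining the stages.** Each output is therefore within $D_s/6$ of $w_s^*$ with probability at least $3/4$, independently across blocks. By Hoeffding's inequality, more than half of them are, except with probability $e^{-J/8}$. In that case $\|c_{s+1}-w_s^*\|\le D_s/2=D_{s+1}$.

Suppose that all stages succeed. Then $w_s^*$ is feasible in stage $s+1$, so

$$R(w_1^*)\le R^*+\eta D_1/2,\qquad R(w_{s+1}^*)\le R(w_s^*)+\eta D_{s+1}/2.$$

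Hence $R(w_S^*)\le R^*+\eta D$. Since $w_S^*\in\mathcal W_{S+1}$ and $L$ is $\Gamma$-Lipschitz,

$$R(\hat w)\le R(w_S^*)+2\Gamma D_{S+1}\le R^*+\eta D+D/T.$$

The final replacement rule never increases the risk, and it ensures that the excess risk is always at most $4\Gamma D$. The failure probability is at most $Se^{-J/8}\le1/(2\Gamma T)$. The expected excess risk is therefore at most $\eta D+3D/T\le4\eta D$. ∎

### E. Proofs of Theorem 3 and Proposition 2

Let both distributions be uniform on $(0,1]$, with each example equal to its rank. Take disjoint cells $Q_1,\dots,Q_N$, each of area $\mu$, on which $G\ge v$. For $\theta\in\{-1,0,1\}^N$, the loss

$$\ell_\theta(w;z,z')=v\sum_{j=1}^N\theta_jw_j\,\mathbf 1\{(z,z')\in Q_j\}$$

is admissible, and its risk is $v\mu\sum_j\theta_jw_j$. Draw $\theta$ uniformly from $\{\pm1\}^N$, so that $R^*=-v\mu D\sqrt N$.

Let $F_j$ be the event that some evaluated pair lies in $Q_j$. Couple the runs with $\theta_j=-1,0,1$ by using the same examples and internal randomness. They agree until the first evaluation in $Q_j$. So $F_j$ does not depend on $\theta_j$, and outside $F_j$ neither does the output $\hat w$. It follows that

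$$\mathbb E\sum_j\theta_j\hat w_j=\mathbb E\sum_j\theta_j\hat w_j\mathbf 1_{F_j}\ge-D\Big(\sum_j\Pr F_j\Big)^{1/2}.$$

Consequently,

$$\sum_j\Pr F_j\le\frac N4\quad\Longrightarrow\quad\mathbb ER(\hat w)-R^*\ge\frac{v\mu D\sqrt N}2.\tag{11}$$

**Proof of Theorem 3.** Fix $\alpha,\beta$ and put $v=G(\alpha,\beta)$. Split $(0,\alpha/2]$ into $N$ equal intervals $A_j$, and $(0,\beta/2]$ into $N$ equal intervals $B_j$.

*Hidden blocks.* Let $Q_j=A_j\times B_j$, so that $\mu=\alpha\beta/(4N^2)$. We compute $\Pr F_j$ in the run with $\theta_j=0$.

Label each example by the interval of index $i\ne j$ that contains it, or by "none". Condition on these labels, the other signs and the internal randomness. This determines the entire run. The examples labelled "none" remain independent, and each is uniform on a set of measure at least $1/2$. Each evaluated pair therefore lies in $Q_j$ with conditional probability at most $(\alpha/N)(\beta/N)$.

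Thus $\Pr F_j\le T\alpha\beta/N^2$. With $N=\lceil2\sqrt{T\alpha\beta}\,\rceil$, (11) gives the lower bound

$$\frac{Dv\alpha\beta}{8N^{3/2}}\ge cDv\alpha\beta\min\{1,(T\alpha\beta)^{-3/4}\}.$$

*Hidden strips.* Let $Q_j=A_j\times(0,\beta/2]$, so that $\mu=\alpha\beta/(4N)$. Repeat the argument, conditioning also on all examples from $\mathcal D_-$. Each evaluated example from $\mathcal D_+$ lies in $A_j$ with conditional probability at most $\alpha/N$.

Thus $\Pr F_j\le n\alpha/N$. With $N=\lceil4n\alpha\rceil$, (11) gives

$$\frac{Dv\alpha\beta}{8\sqrt N}\ge cDv\alpha\beta\min\{1,(n\alpha)^{-1/2}\}.$$

The same holds with the two sides exchanged. Taking the largest of these three bounds, and then a near-maximizing $(\alpha,\beta)$, gives $cD\Psi(n,T)$.

*Static algorithms.* Use the strips again. The list of pairs is now independent of the examples, so $\Pr F_j\le T\mu=T\alpha\beta/(4N)$. With $N=\lceil T\alpha\beta\rceil$, (11) gives

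$$cDv\alpha\beta\min\{1,(T\alpha\beta)^{-1/2}\}.$$

Together with the two strip bounds above, this yields $cD\Psi_{\rm st}(n,T)$. In all cases $N\le4T\le d$. ∎

**Proof of Proposition 2.** Let $N=k\lceil4T/k^2\rceil$, so that $4T/k\le N\le5T/k$. On the $\mathcal D_+$ side, leave half of each of the $k$ intervals unused, and split the other half into $N/k$ equal parts. Form a cell by pairing each part with its whole interval on the $\mathcal D_-$ side. Then $v=k$ and $\mu=1/(2Nk)$.

Condition on the signs, the internal randomness, all examples from $\mathcal D_-$, and the past answers. An example from $\mathcal D_+$ that has produced only zero gradients is uniform on a set containing all the unused halves. Its next evaluation is therefore nonzero with probability at most $1/k$.

So at most $T/k$ such examples ever produce a nonzero gradient, in expectation, and each reveals only one cell. Hence $\sum_j\Pr F_j\le T/k\le N/4$. By (11), the expected excess risk is at least

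$$\frac{D}{4\sqrt N}\ge\frac D9\sqrt{\frac kT}.\qquad∎$$
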